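# Sharp heat-capacity bounds for off-center Gaussian annealing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the largest radial heat capacity

$$H_*=\sup_{\beta\ge0}\operatorname{Var}_{\pi_\beta}\|X-x_0\|^2,\qquad \pi_\beta(\mathrm dx)\propto e^{-\beta\|x-x_0\|^2/2}\pi(\mathrm dx),$$

of a logconcave law π on $\mathbb R^d$, $d\ge2$, with any prescribed mean and covariance. When the covariance is the identity and the center $x_0$ is at distance $a$ from the mean, the answer is

$$d+a^2d^{2/5}+a^3.$$

The linear bound behind $\widetilde O(d^{2.5})$ cold-start sampling therefore holds exactly up to $a\asymp d^{3/10}$. It was known up to $d^{1/4}$.

We also determine the optimal cost of the annealing schedule for identity covariance and $a\le d$. Here consecutive targets must be within order-two Rényi divergence one, and a phase at precision $\beta\le1$ is charged $d^2/\beta$. In the worst case, a schedule fixed in advance keeps the exponent 2.5 up to $a=d^{3/10}$, and a schedule fitted to the target keeps it up to $a=d^{1/3}$. At $a=\sqrt d$, some target makes every schedule cost $\Omega(d^{2.75})$. These lower bounds concern annealing about a fixed center and are not oracle lower bounds.

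The upper bounds use the slicing theorem and recent preprint results of Letwin and of Kook and Vempala. The lower bounds are self-contained.

## 1 Introduction

Fast samplers for logconcave laws usually need a warm initial distribution. Since the work of Dyer, Frieze, and Kannan [7], the standard way to build one has been to pass through a sequence of overlapping targets. Lovász and Vempala shortened the sequence by using logconcave targets [16]. Cousins and Vempala introduced the Gaussian path [6], which starts near a supplied point $x_0$ and gradually removes a quadratic penalty centered there. With $R^2=\mathbb E_\pi\|X-x_0\|^2$ and $\Lambda=\|\mathrm{Cov}(\pi)\|_{\rm op}$, Kook and Vempala traverse this path with $\widetilde O(d^2R^{3/2}\Lambda^{1/4})$ membership queries [10, 11]. For identity covariance, this is $\widetilde O(d^{2.75})$ whenever $x_0$ is within $O(\sqrt d)$ of the mean.

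The manuscript [1] reduces the annealing term to $\widetilde O(d^2\sqrt{H_*})$ and proves $H_*=O(d)$ when the covariance is the identity and $x_0$ is exactly the mean. It lists both hypotheses as limitations and asks whether $H_*=O(R^2\Lambda)$. The best general estimate is due to Kook and Vempala [12, Theorem 1.1]. Write $m=\mathbb E_\pi X-x_0$ and $\Sigma=\mathrm{Cov}(\pi)$. Together with Letwin's inequality [15], their theorem gives

$$H_*\le C\Big[\operatorname{tr}\Sigma^2+\|m\|^2\big(\operatorname{tr}\Sigma^2+m^\top\Sigma m\big)^{1/2}\Big].\tag{1}$$

This settles the case $m=0$. For $\Sigma=I$, it gives $H_*=O(d)$ as long as $\|m\|=O(d^{1/4})$.

The known examples address a different quantity. Kook and Vempala [11, Proposition 6.3] used a body of Bizeul [2] to show that a Gaussian tilt can raise a covariance eigenvalue from 1 to order $d^{1/3}$. Gao, Ji, and Liu proved that the extremal growth is $d^{2/5}$ [8]. These bodies are centered, so their heat capacity is $O(d)$. They leave open whether the terms involving $m$ in (1) are necessary, and whether an inexact center slows down annealing. We answer both questions.

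### 1.1 Results

Let $H(\beta)=\operatorname{Var}_{\pi_\beta}\|X-x_0\|^2$. Let $\lambda_i$ be the eigenvalues of Σ, and let $m_i$ be the coordinates of $m$ in a corresponding orthonormal basis. For $\beta,k>0$, put

$$\Theta_\beta=\sum_i\min\{1,\beta\lambda_i\}^2,\qquad W_\beta(k)=\beta\sum_i m_i^2\min\{1,k\beta\lambda_i\}.$$

Define $K_\beta$ and $\mathsf E(\beta)$ by

$$K_\beta=1+\Theta_\beta+W_\beta(K_\beta),\qquad \mathsf E(\beta)=\frac{\Theta_\beta+W_\beta(K_\beta^2)}{\beta^2}.\tag{2}$$

The first equation has a unique positive solution, because $(1+\Theta_\beta+W_\beta(k))/k$ decreases strictly from ∞ to 0.

**Theorem 1.1** (Worst-case heat capacity). *Let $d\ge2$, $m\in\mathbb R^d$, and $\Sigma\succ0$. There are universal constants $c,C>0$ for which the following hold.*

*(i) Every logconcave law with mean $x_0+m$ and covariance Σ satisfies $H(\beta)\le C\,\mathsf E(C\beta)$ for all $\beta>0$.*

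*(ii) Some logconcave law with exactly this mean and covariance satisfies $H_*\ge c\sup_{\beta>0}\mathsf E(\beta)$.*

**Corollary 1.2** (Identity covariance). *Among logconcave laws on $\mathbb R^d$, $d\ge2$, with $\Sigma=I$ and $\|m\|=a$,*

$$\sup_\pi H_*\asymp d+a^2d^{2/5}+a^3.\tag{3}$$

Here $R^2\Lambda=d+a^2$. The bound $H_*=O(R^2\Lambda)$ thus holds for $a=O(d^{3/10})$ and fails beyond that range.

To state the consequences for annealing, let $\mathcal P(d,a)$ consist of the laws $\pi\propto e^{-V}$ with $V$ finite and convex, $\Sigma=I$, $\|m\|\le a$, and

$$V-\min V\le10d\quad\text{on }B(x_0,1).\tag{4}$$

For $a=0$, these are the inputs of [1, Theorem 1.4]. Call a schedule $1=\beta_0>\dots>\beta_N=0$ *valid for π* if $\mathcal R_2(\pi_{\beta_{i-1}}\|\pi_{\beta_i})\le1$ for every $i$. Its *cost* is $d^2\sum_{i<N}\beta_i^{-1}$, which is the query charge in [1] with logarithmic factors removed.

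**Theorem 1.3** (Optimal schedules). *Let $d\ge2$ and $0\le a\le d$.*

*(i) The least cost of one schedule that is valid for all $\pi\in\mathcal P(d,a)$ is of order*

$$d^2\big(\sqrt d\log d+ad^{1/5}+a^{3/2}\big).$$

*(ii) If the schedule may depend on π, the worst-case least cost over $\mathcal P(d,a)$ is of order*

$$d^2\big(\sqrt d\log d+a^{3/2}\big).$$

At $a=\sqrt d$, both costs are of order $d^{2.75}$. The improvement in [1] therefore cannot be extended to all the inputs of [10, 11] by a better schedule or a better heat bound. Proposition 5.2 proves a corresponding lower bound on proximal-sampler iterations.

At $a=d^{1/3}$, the two costs differ by a factor of order $d^{1/30}/\log d$. For discrete partition functions, a gap between adaptive and nonadaptive schedules was established by Štefankovič, Vempala, and Vigoda [17].

### 1.2 Proof overview

The number $K_\beta$ measures the work that the tilt can do on π. Compressing the law contributes $\Theta_\beta$, and moving its mean contributes $W_\beta(K_\beta)$. This work can multiply a directional standard deviation by $K_\beta$, up to the Brascamp–Lieb limit $\beta^{-1/2}$. If the widened direction is correlated with $m$, the linear part of $\|X-x_0\|^2$ has a large variance. This accounts for $W_\beta(K_\beta^2)$.

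For the upper bound, one exponential-moment inequality controls the tilted mean and covariance together. Directions of variance greater than $1/\beta$ are handled by a density bound, so each contributes only a constant to $\Theta_\beta$.

For the lower bound, we start with a product potential and replace a convex summand $U$ by $\max\{U,\ell\}$, where ℓ is affine. Under π the maximum is almost always $U$, so the moments barely change. A fixed-point argument then makes them exact. Under the tilt, the maximum is ℓ with constant probability, and its slope cancels the pull toward $x_0$. The idea that transverse compression can release a hidden direction comes from [2, 8]. The affine piece lets us also use the motion of the mean and choose the released direction.

**Organization.** Section 2 lists the geometric inputs. Sections 3 and 4 prove the two parts of Theorem 1.1. Section 5 derives the explicit bounds and the results on schedules.

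## 2 Preliminaries and geometric inputs

Logconcave laws are full-dimensional, and *isotropic* means mean zero and covariance $I$. The letters $c,C$ denote positive universal constants. We write $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and nuclear norms, and $\mathcal R_2(\mu\|\nu)=\log\int(\mathrm d\mu/\mathrm d\nu)^2\,\mathrm d\nu$.

We use three classical facts [3, 4].

- Marginals of logconcave functions are logconcave (Prékopa).
- Under a logconcave law, $\mathbb Ef^2\le C(\mathbb E|f|)^2$ for affine $f$. If $Z$ is isotropic and logconcave, then $\mathbb Ee^{\langle\theta,Z\rangle}\le2$ for $\|\theta\|\le c$ (Borell).
- If $\nu\propto e^{-\|x\|^2/2}\pi$ with π logconcave, then $\operatorname{Var}_\nu f\le\mathbb E_\nu\|\nabla f\|^2$ (Brascamp–Lieb).

**Theorem 2.1** (Geometric inputs). *Let $Z$ be isotropic and logconcave in $\mathbb R^n$.*

*(i) (Klartag–Lehec [9].) The density of $Z$ is at most $C^n$.*

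*(ii) (Letwin [15, Theorem 1.2].) For symmetric $M$, $\operatorname{Var}(Z^\top MZ)\le8\operatorname{tr}M^2$.*

*(iii) (Kook–Vempala [12, Theorem 2.2], with the constant from (ii).) For $M\succeq0$ and $s\ge0$, the variance of $Z^\top MZ$ under the law tilted by $e^{-sZ^\top MZ}$ is at most $176\operatorname{tr}M^2$.*

Parts (ii) and (iii) are from preprints. By (ii), a logconcave vector $X$ with mean μ and covariance Γ satisfies

$$\operatorname{Var}\|X\|^2\le16\|\Gamma\|_F^2+8\mu^\top\Gamma\mu.\tag{5}$$

Integrating (iii) twice in $s$ gives

$$\mathbb E\exp(\operatorname{tr}M-Z^\top MZ)\le\exp(88\operatorname{tr}M^2)\qquad(M\succeq0).\tag{6}$$

Brazitikos and Milman [5] obtain related lower-deviation estimates from Gaussian tilts.

The quantities $\Theta_\beta$, $W_\beta(k)$, $K_\beta$, and $\beta^2\mathsf E(\beta)$ are nondecreasing in β. For $r\ge1$,

$$W_\beta(rk)\le rW_\beta(k),\qquad W_{r\beta}(k)=rW_\beta(rk),\qquad W_\beta(k)\le k\beta^2m^\top\Sigma m.\tag{7}$$

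Moreover, $k\le1+\Theta_\beta+W_\beta(k)$ implies $k\le K_\beta$.

**Normalization.** When β is fixed, we translate $x_0$ to zero, diagonalize Σ, and multiply coordinates by $\sqrt\beta$. The base law then has mean $b=\sqrt\beta\,m$ and covariance $S=\beta\Sigma=\operatorname{diag}(s_i)$. Its tilt is $\nu\propto e^{-\|\cdot\|^2/2}\pi$, and

$$\beta^2H(\beta)=\operatorname{Var}_\nu\|\cdot\|^2,\qquad\Theta=\sum_i\min\{1,s_i\}^2,\qquad W(k)=\sum_ib_i^2\min\{1,ks_i\}.$$

## 3 The upper bound on radial heat capacity

Fix β and use this normalization. Write a point as $(x,y)$, where $x$ consists of the $n$ coordinates with $s_i>1$. Split $b=(b_x,b_y)$ and $S=S_x\oplus S_y$ accordingly, so that $\Theta=n+\|S_y\|_F^2$. Put

$$\tilde y=y-b_y,\qquad q_M=\tfrac12\big(\tilde y^\top M\tilde y-\operatorname{tr}MS_y\big),$$

$$\chi=q_I+\langle b_y,\tilde y\rangle=\tfrac12\big(\|y\|^2-\mathbb E_\pi\|y\|^2\big).$$

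### 3.1 An exponential-moment inequality

**Lemma 3.1** (Change of measure). *If $\phi(y)$ is finite and convex and $\mathbb E_\pi\phi=0$, then*

$$\mathbb E_\nu\exp\big(\|x\|^2/4+\chi-\phi\big)\le e^{Cn+\|b_x\|^2}\,\mathbb E_\pi e^{-2\phi}.$$

*Proof.* Assume that the right side is finite, and let $Z_0=\mathbb E_\pi e^{-\|x\|^2/2-\chi}$. If $n=0$, Jensen's inequality gives $Z_0\ge1$ and $\mathbb E_\pi e^{-\phi}\ge1$. The left side is then at most $\mathbb E_\pi e^{-\phi}\le\mathbb E_\pi e^{-2\phi}$.

Suppose $n\ge1$. The left side equals $Z_0^{-1}\int e^{-\|x\|^2/4}f(x)\,\mathrm dx$, where

$$f(x)=\int e^{-\phi(y)}\pi(x,y)\,\mathrm dy.$$

This function is logconcave and has integral at least one. Integrating $f(x)f(x')\le f((x+x')/2)^2$ in $x$ gives $\sup f\le2^n\int f^2$. By Cauchy–Schwarz, $\int f^2$ is at most $\mathbb E_\pi e^{-2\phi}$ times the supremum of the $x$-marginal of π. Theorem 2.1(i) yields

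$$\sup f\le C^n(\det S_x)^{-1/2}\,\mathbb E_\pi e^{-2\phi}.\tag{8}$$

To bound $Z_0$ from below, consider the logconcave function $F(w)=\mathbb E_\pi e^{-\|x-w\|^2-\chi}$. Since $\|x\|^2/2\le\|x-b_x\|^2+\|b_x\|^2$, we have $Z_0\ge e^{-\|b_x\|^2}F(b_x)$.

Under π, add an independent $N(0,I/2)$ vector to $x$. Call the sum Ω and its density $p$. Then $F(w)\ge p(w)\,\mathbb E[e^{-\chi}\mid\Omega=w]$. Two applications of Jensen's inequality and the Gaussian maximum-entropy bound give

$$\log F(b_x)\ge\mathbb E\log F(\Omega)\ge\mathbb E\log p(\Omega)\ge-\tfrac12\log\det S_x-Cn.$$

The last step uses $\mathrm{Cov}(\Omega)\preceq2S_x$. The determinant cancels the one in (8), and $\int e^{-\|x\|^2/4}\,\mathrm dx\le C^n$. □

### 3.2 Control of the tilted moments

**Theorem 3.2** (Pointwise and averaged heat bounds). *For a universal $C_1\ge1$, every logconcave law satisfies $H(\beta)\le C\,\mathsf E(C_1\beta)$ for $\beta>0$. If $\Sigma=I$ and $\beta\le2$, then also*

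$$\int_0^\beta H(t)\,\mathrm dt\le CK_{C_1\beta}/\beta.\tag{9}$$

*Proof.* Set

$$u=\mathbb E_\nu\tilde y,\qquad\Delta=\mathbb E_\nu\tilde y\tilde y^\top-S_y,\qquad J=1+\Theta+\|b_x\|^2+|\langle b_y,u\rangle|.$$

Let $0\preceq M\preceq2I$ and $\theta^\top S_y\theta\le c$. For $\phi=q_M\pm\langle\theta,\tilde y\rangle$, Cauchy–Schwarz, (6), and Borell's bound give $\mathbb E_\pi e^{-2\phi}\le2e^{C\Theta}$. Add the conclusions of Lemma 3.1 for the two signs and apply Jensen's inequality. This gives

$$\tfrac14\mathbb E_\nu\|x\|^2+\tfrac12\operatorname{tr}\big((I-M)\Delta\big)+\mathbb E_\nu|\langle\theta,\tilde y\rangle|\le CJ.$$

Choose $M=I-\operatorname{sign}(\Delta)$, so that all three terms are nonnegative. Borell's moment comparison under ν then yields

$$\mathbb E_\nu\|x\|^2\le CJ,\qquad\|\Delta\|_1\le CJ,\qquad\mathbb E_\nu\tilde y\tilde y^\top\preceq CJ^2S_y.\tag{10}$$

In particular, $\|u\|^2\le1+\|\Delta\|_1\le CJ$ and $u^\top S_y^{-1}u\le CJ^2$. Hence

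$$|\langle b_y,u\rangle|\le W(J)^{1/2}\Big(\|u\|^2+\frac{u^\top S_y^{-1}u}{J}\Big)^{1/2}\le C\sqrt{JW(J)}.$$

Also $\|b_x\|^2\le W(J)$. Substituting these bounds into the definition of $J$ gives $J\le C_1(1+\Theta+W(J))$. By (7), the number $j=J/C_1$ satisfies $j\le1+\Theta_{C_1\beta}+W_{C_1\beta}(j)$. Therefore

$$J\le C_1K_{C_1\beta},\qquad W(J^2)\le W_{C_1\beta}(K_{C_1\beta}^2).\tag{11}$$

We now bound the variance. Let $\Gamma=\mathrm{Cov}_\nu(y)$. Brascamp–Lieb gives $\Gamma\preceq I$ and $\operatorname{Var}_\nu\|x\|^2\le CJ$. Since $\Gamma\preceq S_y+\Delta$,

$$\|\Gamma\|_F^2\le\|\Gamma\|_F\|S_y\|_F+\|\Delta\|_1,$$

and so $\|\Gamma\|_F^2\le CJ$. Split the coordinates of $b_y$ according to whether $J^2s_i>1$. Using $\Gamma\preceq I$ on the first group and (10) on the second gives $b_y^\top\Gamma b_y\le CW(J^2)$. Finally, $u^\top\Gamma u\le CJ$. Applying (5) to $y$, we obtain

$$\beta^2H(\beta)\le C\big(J+W(J^2)\big)\le C\big(1+\Theta+W(J^2)\big).$$

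If $\Theta+W(J^2)\ge1$, the additive one is absorbed. Otherwise $n=0$ and $J\le2C_1$, so (10) gives $\Gamma+uu^\top\preceq CS$. In that case (5) directly gives $\beta^2H(\beta)\le C(\Theta+W(1))$. In both cases, (11) proves the pointwise bound.

For (9), use $H(t)=-2\frac{\mathrm d}{\mathrm dt}\mathbb E_{\pi_t}\|X-x_0\|^2$. If $\beta\le1$, then $n=0$ and

$$\beta\int_0^\beta H=-2\operatorname{tr}\Delta-4\langle b,u\rangle\le CJ.$$

If $1<\beta\le2$, then $\int_0^\beta H\le2(d+\|m\|^2)\le2K_\beta$. □

This proves Theorem 1.1(i).

## 4 Laws of maximal heat capacity

### 4.1 Affine pieces of the potential

**Lemma 4.1** (Variance from an affine piece). *Let $\nu\propto e^{-V(x)-\|x\|^2/2}$ with $V$ finite and convex, and let $\|v\|\le1$. Suppose that, for all $x$ in a set $\mathcal F$ with $\nu(\mathcal F)\ge p$, the function $V$ is affine on $[x-v,x+v]$ and*

$$|V(x+v)-V(x)|\ge M\ge2\log(8/p).$$

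*Then $\operatorname{Var}_\nu\|x\|^2\ge cp^3M^2$.*

*Proof.* Condition on a line $x=x'+tv$, and let $f$ be the conditional density of $t$. At a point of $\mathcal F$,

$$f(t+s)=f(t)e^{-\eta s-s^2\|v\|^2/2}\quad(|s|\le1),\qquad\eta=V(x+v)-V(x)+\langle x,v\rangle.$$

Integration over $s$ gives $f(t)\le1$. Also $f(t+1)+f(t-1)\ge e^{|\eta|-1/2}f(t)$. The part of $\mathcal F$ where $|\eta|\ge M/2$ therefore has mass at most $4e^{-M/2}\le p/2$.

On the remaining part, $|\frac{\mathrm d}{\mathrm dt}\|x\|^2|\ge M$. A quadratic has two monotone branches, so this part gives mass at most $2|I|/M$ to the event $\|x\|^2\in I$, for any interval $I$. Take $I$ of length $pM/8$ centered at $\mathbb E_\nu\|x\|^2$. Mass at least $p/4$ lies outside $I$, which proves the claim. □

### 4.2 The construction

Use the normalization of Section 2 at a prescribed precision, and put $g=S^{1/2}b$.

**Proposition 4.2** (A peak at a prescribed precision). *There is a universal $A_0$ with the following property. Let $d\ge2$, and suppose that*

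$$k\ge A_0(1+\|g\|+\|S\|_F),\qquad W(k^2)\ge400k,\tag{12}$$

*and that $\Theta\ge k$ or $W(k)\ge400k$. Then some logconcave law with finite potential, mean $b$, and covariance $S$ has a tilt ν satisfying $\operatorname{Var}_\nu\|\cdot\|^2\ge cW(k^2)$.*

*Proof.* The constants below do not depend on $A_0$, which is chosen last. Define $w(r)\in\mathbb R^d$ by

$$w(r)_i=\frac{b_i\min\{1,rs_i\}}{\sqrt{s_iW(r)}}.$$

Then $w(r)^\top Sw(r)\le1$, $\|w(r)\|^2\le r$, and $\langle g,w(r)\rangle=\sqrt{W(r)}$.

Set $v=w(k^2)$. Set $u=-\sqrt k\,w(k)$ if $W(k)\ge400k$, and $u=0$ otherwise. Thus $\|u\|,\|v\|\le k$ and $u^\top Su\le k$. Fix a two-dimensional subspace $E$ containing $u$ and $v$.

*Step 1: a family of potentials.* Let $L$ be symmetric with $\frac12I\preceq L\preceq2I$, and let $\|o\|\le1$. We work in coordinates ξ given by

$$X=b+S^{1/2}(L\xi+o).$$

Decompose $\xi=(y,z)$ orthogonally, with $y\in L^{-1}E$. The vectors $u'=L^{-1}u$ and $v'=L^{-1}v$ lie in the $y$-plane. As a function of ξ, the energy $\|X\|^2/2$ has Hessian $S'=LSL$, and its gradient at $u'$ is

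$$\gamma=L(g+So+Su).$$

Let $S''$ be the compression of $S'$ to the $z$-space, and put $\tau=\frac12S''(I+S'')^{-1}$. By (12),

$$1+\|\tau\|_F^2+\|\gamma\|^2\le Ck^2/A_0.\tag{13}$$

Define

$$U=\sqrt3\|y\|+\tfrac12z^\top\tau z,\qquad\ell=\tfrac12\operatorname{tr}\tau-\frac{k}{2000}-\langle\gamma,\xi\rangle,\qquad\psi=U-\ell,$$

$$V=\tfrac12z^\top(I-\tau)z+\max\{U,\ell\}.\tag{14}$$

Both $V$ and ψ are finite and convex.

*Step 2: exact moments.* The law $\mu_0\propto e^{-\sqrt3\|y\|-\|z\|^2/2}$ is isotropic. The law $\mu\propto e^{-V}$ is obtained from it by the weight $e^{\min\{\psi,0\}}$. Since

$$\psi\ge\frac{k}{2000}+\tfrac12(z^\top\tau z-\operatorname{tr}\tau)+\langle\gamma,\xi\rangle,$$

Chebyshev's inequality and (13) give $\mu_0(\psi<0)\le C/A_0$. The directional fourth moments of $\mu_0$ are bounded. By Cauchy–Schwarz,

$$\|\mathbb E_\mu\xi\|+\|\mathrm{Cov}(\mu)-I\|_{\rm op}\le C/\sqrt{A_0}.$$

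For large $A_0$, the map

$$(L,o)\longmapsto\big(\mathrm{Cov}(\mu)^{-1/2},\,-\mathrm{Cov}(\mu)^{-1/2}\mathbb E_\mu\xi\big)$$

therefore sends the compact convex parameter set into itself. It is continuous by dominated convergence, because $e^{-V}\le Ce^{-\|\xi\|}$. By Brouwer's theorem it has a fixed point, which we now use. Then $L\xi+o$ is isotropic, so $X$ has mean $b$ and covariance $S$.

*Step 3: the tilted law.* The linear term of ℓ cancels γ. In the ξ-coordinates, this gives

$$\nu\propto e^{-\mathsf q-\psi_+},\qquad\mathsf q=\tfrac12z^\top(I-\tau)z+\tfrac12(\xi-u')^\top S'(\xi-u').$$

For fixed $y$, let $\mathbb P_y$ be the Gaussian law of $z$ proportional to $e^{-\mathsf q}$. Its covariance is $(I-\tau+S'')^{-1}\preceq I$. Its mean $\bar z(y)$ is affine in $y$ and vanishes at $u'$. The functions

$$\bar{\mathsf q}(y)=\min_z\mathsf q(y,z),\qquad\bar\psi(y)=\mathbb E_y\psi$$

are convex, with $\bar{\mathsf q}(u')=0$ and $\bar{\mathsf q}\ge\|\bar z\|^2/4$.

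For an eigenvalue $s$ of $S''$ and $t=s/(2+2s)$, we have $1-(1-t+s)^{-1}\ge t$. Consequently,

$$\bar\psi(u')\le-\tfrac12\|\tau\|_F^2+\frac{k}{2000}+\sqrt3\|u'\|+\langle g+So+Su,u\rangle.$$

If $W(k)\ge400k$, the right side is at most $6k-\sqrt{kW(k)}$. Otherwise $u=0$ and $\Theta\ge k$. In this case, $L\succeq I/2$ and eigenvalue interlacing give $\|\tau\|_F^2\ge(\Theta-2)/256\ge k/500$. In both cases,

$$\kappa:=-\bar\psi(u')\ge c\big(k+\sqrt{kW(k)}\big).\tag{15}$$

When $\bar{\mathsf q}(y)\le1$, the Gaussian Poincaré inequality and (13) give $\operatorname{Var}_y\psi\le Ck^2/A_0$. For large $A_0$, it follows that

$$\mathbb P_y\big(|\psi-\bar\psi(y)|>\kappa/8\big)\le\tfrac14\qquad\text{whenever }\bar{\mathsf q}(y)\le1.\tag{16}$$

*Step 4: mass on the affine piece.* The $y$-marginal of ν is proportional to the logconcave function

$$f(y)=e^{-\bar{\mathsf q}(y)}\,\mathbb E_ye^{-\psi_+}.$$

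We have $f\le1$, and $f(u')\ge3/4$ by (16). Let $D=\{f\ge1/2\}$. For $r\ge1$, logconcavity gives $f\le(2/3)^r$ outside $u'+r(D-u')$. Since $D$ is planar, $\int f\le C\operatorname{area}(D)$.

On $D$ we have $\bar{\mathsf q}\le1$. We also have $\bar\psi\le\kappa/4$ there, since otherwise (16) would give $f\le1/4+e^{-\kappa/8}<1/2$. By convexity, $\bar{\mathsf q}\le1$ and $\bar\psi\le-3\kappa/8$ on $(u'+D)/2$. Another application of (16) yields

$$\nu(\psi\le-\kappa/4)\ge\frac{3}{4e}\cdot\frac{\operatorname{area}(D)}{4\int f}\ge c.\tag{17}$$

*Step 5: the variance.* Put $M=\sqrt{W(k^2)}$. By (7) and (12), $20\sqrt k\le M\le\sqrt{kW(k)}$. Moreover,

$$|\langle\gamma,v'\rangle-M|=|\langle So+Su,v\rangle|\le2\sqrt k.$$

Together with $\|v'\|\le2k$ and (15), this gives $|\psi(\xi+sv')-\psi(\xi)|\le C\kappa|s|$. Choose a universal $\epsilon\in(0,1]$ with $C\epsilon\le1/4$.

On the event in (17), the whole segment $[\xi-\epsilon v',\xi+\epsilon v']$ lies in $\{U\le\ell\}$. The coordinate $z$ is constant on this segment. Hence $V$ is affine on it and changes by at least $\epsilon M/2$ over each half. In the $X$-coordinates, the half-segment is $\epsilon S^{1/2}v$, which has norm at most one. Since $M\ge20\sqrt{A_0}$, Lemma 4.1 applies and gives variance at least $cM^2$. □

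### 4.3 Proof of Theorem 1.1(ii)

Let $G=\operatorname{tr}\Sigma^2+m^\top\Sigma m$. The Gaussian with the prescribed moments has $H(0)\ge2G$. It therefore suffices to achieve $H_*\ge c\,\mathsf E(\beta)$ for each β with $\mathsf E(\beta)\ge(A_1+1)G$, where $A_1$ is a large universal constant.

Write $K=K_\beta$. Since $\Theta_\beta\le\beta^2G$,

$$W_\beta(K^2)\ge A_1\beta^2G,\qquad\mathsf E(\beta)\le2W_\beta(K^2)/\beta^2.$$

By (7), $W_\beta(K^2)$ is at most $K^2\beta^2G$, and also at most $KW_\beta(K)\le K^2$. Hence $K^2\ge A_1\max\{1,\beta^2G\}$.

Apply Proposition 4.2 at precision $\beta'=400\beta$ with $k=K/3$. At that precision, $\|g\|+\|S\|_F\le2\beta'\sqrt G$, so the first condition in (12) holds for large $A_1$. Also $W_{\beta'}(k^2)\ge W_\beta(K^2)$. The remaining conditions follow from (2):

- If $\Theta_\beta\ge k$, then $\Theta_{\beta'}\ge k$ and $W_{\beta'}(k^2)\ge A_1\Theta_\beta\ge400k$.
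- Otherwise $W_\beta(K)\ge k$, so $W_{\beta'}(k^2)\ge W_{\beta'}(k)\ge400k$.

The resulting law has $H(\beta')\ge cW_\beta(K^2)/\beta^2\ge c\,\mathsf E(\beta)$. □

## 5 Cold-start consequences and comparisons

### 5.1 Explicit heat bounds

Write $a=\|m\|$, $s=(m^\top\Sigma m)^{1/2}$, and $F=\|\Sigma\|_F$. From (2) and (7),

$$\mathsf E(\beta)\le F^2+\min\{a^2/\beta,\;K_\beta^2s^2\},\qquad K_\beta\le\tfrac43(1+\beta^2F^2)+\beta a^2\mathbf 1_{\{\beta s>1/2\}}.\tag{18}$$

If $\beta s>1/2$, the minimum is at most $2a^2s$. Otherwise it is at most $Cs^2+C(a^2/\beta)^{4/5}(s^2\beta^4F^4)^{1/5}$. Since $s^2\le a^2F$ and $H$ is continuous at zero, Theorem 3.2 gives

$$H_*\le C\big(F^2+a^{8/5}s^{2/5}F^{4/5}+a^2s\big).\tag{19}$$

The middle term is at most the corresponding term $a^2F$ of (1).

*Proof of Corollary 1.2.* The upper bound is (19). For $\Sigma=I$ and $\beta\le1$, we have $\mathsf E(\beta)=d+a^2\min\{1/\beta,K_\beta^2\}$.

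At $\beta=d^{-2/5}$, we have $K_\beta\ge d^{1/5}$, so $\mathsf E(\beta)=d+a^2d^{2/5}$. If $a\ge2$, take $\beta=2/a$. The inequality $\beta K_\beta\le1$ would turn (2) into $K_\beta\ge1+4K_\beta$. Hence $\beta K_\beta>1$ and $\mathsf E(\beta)\ge a^3/2$. Theorem 1.1(ii) completes the proof. □

Inserting (3) into [1, Theorem 3.2] gives the following algorithmic statement.

**Corollary 5.1** (Cold start from an approximate center). *Let π be uniform on a convex body that contains $B(x_0,1)$, and suppose $\mathrm{Cov}(\pi)=I$. Given $x_0$ and a bound $a\ge\|m\|$, one can sample to Rényi error ε, at any fixed order, with*

$$\widetilde O\big(d^{5/2}+ad^{11/5}+a^{3/2}d^2\big)$$

*expected membership queries.*

Using (1) instead would give $ad^{9/4}$ as the middle term.

### 5.2 Optimal schedules

Let $T=\|X-x_0\|^2$ and $A(\beta)=\log\mathbb E_\pi e^{-\beta T/2}$, so that $A''=H/4$. For $0<h\le\beta$ and independent copies $T,T'$ under $\pi_\beta$,

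$$\mathcal R_2(\pi_\beta\|\pi_{\beta-h})=A(\beta+h)+A(\beta-h)-2A(\beta)=\log\mathbb E\cosh\frac{h(T-T')}{2}.$$

It follows that

$$\log\Big(1+\frac{h^2H(\beta)}4\Big)\le\mathcal R_2(\pi_\beta\|\pi_{\beta-h})\le\frac h4\int_{\beta-h}^{\beta+h}H.\tag{20}$$

In particular, a valid step from β has length at most $3/\sqrt{H(\beta)}$.

*Proof of Theorem 1.3, upper bounds.* Let $\beta_{\min}$ be a power of two comparable to $c/(\sqrt d+a)$, with $c$ small. By Theorem 3.2 and (18), $H\le C(d+a^2)$ on $[0,2\beta_{\min}]$. The step from $\beta_{\min}$ to zero is therefore valid. We subdivide each dyadic interval $[\beta/2,\beta]\subseteq[\beta_{\min},1]$.

For (i), the pointwise heat bound and (20) give a uniform mesh that is valid for the whole class. By (18), its cost divided by $d^2$ is at most

$$C\Big(\beta^{-1}+\sqrt d+a\min\{\beta^{-1/2},1+\beta^2d\}+a\beta^{-1/2}\mathbf 1_{\{\beta a\ge c\}}\Big).$$

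Summing over the $O(\log d)$ dyadic values gives the claimed bound.

For (ii), start from $[\beta/2,\beta]$ and bisect any interval for which the right side of (20) exceeds one. By (9), at most $C\min\{\beta/h,\;hK_{C\beta}/\beta\}$ intervals of length $h$ are bisected. Summing over dyadic $h$ gives $O(\sqrt{K_{C\beta}})$ steps. By (18), their cost divided by $d^2$ is at most

$$C\Big(\beta^{-1}+\sqrt d+a\beta^{-1/2}\mathbf 1_{\{\beta a\ge c\}}\Big).$$

Summing over β finishes the proof. □

*Proof of Theorem 1.3, lower bounds.* Every schedule costs at least $d^2$, so we may assume that $d$ is large.

*The term $\sqrt d\log d$.* The standard Gaussian centered at $x_0$ has $H(\beta)=2d/(1+\beta)^2$. All valid steps for it have length at most $5/\sqrt d$. Thus $N\ge\sqrt d/5$ and $\beta_{N-j}\le5j/\sqrt d$, which gives cost at least $cd^{5/2}\log d$.

*The term $a^{3/2}$.* Assume $a>6$, and take

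$$\pi\propto\exp\Big(-\sqrt2|x_1|-\tfrac12\sum_{i>1}x_i^2\Big),\qquad x_0=ae_1.\tag{21}$$

This law belongs to $\mathcal P(d,a)$. Under $\pi_\beta$, the density of $x_1$ is that of $N(a-\sqrt2/\beta,1/\beta)$ multiplied by a nondecreasing factor. For $3/a\le\beta\le c$, it follows that $x_1\ge1/\beta$ with probability at least $1/2$. Apply Lemma 4.1 in normalized coordinates, with $v=e_1$ and $M=\sqrt{2/\beta}$. It gives $H(\beta)\ge c\beta^{-3}$. The Gaussian coordinates also give $H\ge(d-1)/2$ on $[0,1]$.

A valid step from $\beta\in[3/a,1]$ consequently has length at most $C\min\{\beta^{3/2},d^{-1/2}\}\le\beta/4$. The schedule must visit $[4.5/a,6/a]$, and it then has at least $c\sqrt a$ points in $[3/a,6/a]$. Each costs at least $d^2a/6$. This proves (ii) and two of the three terms in (i).

*The term $ad^{1/5}$ in (i).* The other terms dominate unless $Cd^{3/10}\le a\le d^{2/5}$. In this range, fix any $\beta\in[d^{-2/5},2d^{-2/5}]$, and put $k=\Theta_\beta=\beta^2d$. With $\|m\|=a$,

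$$\|g\|=\beta a\le2,\qquad\|S\|_F=\sqrt k,\qquad W(k^2)=\beta a^2\ge400k.$$

Proposition 4.2 supplies a law with $H(\beta)\ge ca^2d^{2/5}$ at this very precision.

We check (4) for that law. Here $W(k)\le4k$, so $u=0$ and $\|\gamma\|\le6$. The vector $m$ is parallel to $v$. Points of $B(x_0,1)$ therefore have $\|z\|\le4$ and $\|\xi\|\le2a+4$. The potential (14) is nonnegative everywhere, and on this ball it is at most $d/4+C(1+a)\le10d$.

A schedule valid for the whole class must therefore take steps of length at most $C/(ad^{1/5})$ from every one of its points in $[d^{-2/5},2d^{-2/5}]$. By the Gaussian example, it enters the upper half of this interval. It thus has at least $cad^{-1/5}$ points there, and each costs at least $d^{12/5}/2$. □

### 5.3 A lower bound on iterations

For the law (21), the slowdown does not depend on the convention of charging $d^2/\beta$ per phase. It persists when the precision may change at every iteration. One step of the proximal sampler [14], with target ρ and step size $h$, draws $y\sim N(x,hI)$ and then draws $x'$ with density proportional to $\rho(x')e^{-\|x'-y\|^2/(2h)}$.

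**Proposition 5.2** (Iterations of a warm chain). *Consider (21) with $a\ge C$, and let $0<h\le1$. Let $\beta_0,\dots,\beta_N\ge0$ be deterministic, with $\beta_0=1$ and $\beta_N=0$. Obtain $X_{j+1}$ from $X_j$ by one exact proximal step for $\pi_{\beta_j}$. If $\mathcal R_2(\mathrm{law}(X_j)\|\pi_{\beta_j})\le1$ for all $j\le N$, then $N\ge ca^{3/2}/h$.*

*Proof.* Let $t_j$ be the mean of the first coordinate of $X_j$. Warmness gives $t_0\ge a-3$ and $t_N\le2$.

Given $y$, the density of $x_1'$ is a Gaussian density with mean $(y_1+h(\beta_ja-\sqrt2))/(1+h\beta_j)$, multiplied by a nondecreasing factor. Hence

$$t_{j+1}\ge t_j-\frac{h\eta_j}{1+h\beta_j},\qquad\eta_j=\sqrt2-\beta_j(a-t_j).$$

In particular, $t_{j+1}\ge\min\{t_j,a\}-\sqrt2$. It now suffices to prove that $\eta_j\le9/\sqrt a$ whenever $t_j\in[a/2,3a/4]$.

If $\beta_j\ge6/a$, then $\eta_j<0$. Otherwise, the potential of the first coordinate under $\pi_{\beta_j}$ has slope at least $\eta'=\eta_j-6/\sqrt a$ on $[t_j-\sqrt a,\infty)$. If $\eta'>0$, the function $f=(x_1-t_j+\sqrt a)_+$ therefore satisfies $\mathbb E_{\pi_{\beta_j}}f^2\le2/\eta'^2$. Warmness and Cauchy–Schwarz give

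$$\sqrt a\le\mathbb Ef(X_j)\le\sqrt{2e}/\eta'.$$

Thus $\eta'\le3/\sqrt a$, as required. □

At the step size $h\asymp d^{-2}$ used, up to logarithms, by In-and-Out [13], this is $\Omega(d^{2.75})$ iterations for $a=\sqrt d$.

**Limitations.** The lower bounds apply to the spherical Gaussian path about a fixed center. They do not exclude faster algorithms that move the center or follow another path. The examples are laws with finite convex potentials, as in the evaluation-oracle model, and we do not claim them for uniform laws on convex bodies. Theorem 1.3(ii) proves that the cheaper schedule exists but does not count the cost of finding it. Finally, the schedule lower bounds hold at every Rényi order $Q\ge2$ by monotonicity, but we have not determined their sharp dependence on $Q$.
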